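# The Price of Thresholding a Pairwise Fair Score

Claude

*Autonomous unpublished manuscript*

**Abstract.** A threshold model for ordinal regression cuts a score into $k$ labels, and the cuts can destroy the score's pairwise fairness. We ask how much accuracy it costs to choose thresholds that retain it, and we determine the worst case up to constant factors. For pairwise demographic parity (DP) and two groups, one universal path of thresholds contains an exactly fair choice for every fair score. Retaining fairness up to $\varepsilon$ costs $\Theta(\min\{\sqrt k,1/\sqrt\varepsilon\})$ in mean absolute error, and for balanced predictions exact fairness costs only $\Theta(1)$. With three groups, or with pairwise equal opportunity (EO), the cost is $\Theta(\min\{k,1/\varepsilon\})$, and a fair score may have only trivial or nearly trivial fair thresholds.

## 1 INTRODUCTION

Many decisions about people are made in two stages: a model computes a score, and the score is converted into a grade. Suppose a lender has verified that a random woman outscores a random man exactly as often as the reverse. Once scores become credit grades, some of these comparisons turn into ties, and the balance can be lost. Can the lender restore it by adjusting the grade boundaries, and how far must they move?

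Kleindessner et al. (2022) introduced pairwise DP and EO for ordinal regression. Their method first learns a fair score and then searches for fair thresholds. They show that the most accurate thresholds for a fair score can be very unfair, and their simulations suggest that fairer scores have more fair thresholds. However, the only exactly fair predictors that their results guarantee are the constant ones. To our knowledge, nobody has asked what the first step guarantees for the second. Our **contributions** answer this question:

- For pairwise DP and two groups, we construct a path of thresholds, depending only on $k$, on which every fair score has exactly fair thresholds. Each label receives an $O(1/k)$ share of the population (Sec. 3.1).
- We determine the accuracy price of fair thresholds in this setting, both in general (Sec. 3.2) and for balanced predictions (Sec. 3.3). The guarantees carry over to datasets (Sec. 3.4).
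- We show that they fail for three groups and for pairwise EO, and we determine the price in those settings too (Sec. 3.5).

| Setting | Worst-case price at tolerance $\varepsilon$ | Worst-case distance from a balanced predictor to an exactly fair one |
|---|---|---|
| DP, two groups | $\Theta(\min\{\sqrt k,1/\sqrt\varepsilon\})$ | $\Theta(1)$ |
| DP, three or more groups | $\Theta(\min\{k,1/\varepsilon\})$ | $\Theta(k)$ |
| EO, two or more groups | $\Theta(\min\{k,1/\varepsilon\})$ | $\Theta(k)$ |

*Table 1: Results for a fair score, a fixed number of groups, large $k$ and small $\varepsilon$.*

## 2 SETUP & THE PRICE OF THRESHOLDING

**Threshold Models.** Let $(x,y,a)\sim\mathbb P$, with label $y\in[k]$, $k\ge2$, and a protected attribute $a$ that takes $m$ values. Let the score $s=s(x)$ have no atoms. Replacing $s$ by its population quantile, we assume that $s$ is uniform on $[0,1]$.

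Thresholds $0=\theta_0\le\theta_1\le\dots\le\theta_{k-1}\le\theta_k=1$, shared by all groups, define the predictor $f_\theta=1+|\{i\in[k-1]:\theta_i<s\}|$. Its error is $\mathrm{MAE}(f_\theta)=\mathbb E|f_\theta-y|$. Since $f_\theta>i$ exactly when $s>\theta_i$,

$$|\mathrm{MAE}(f_\theta)-\mathrm{MAE}(f_{\theta'})|\le\mathbb E|f_\theta-f_{\theta'}|=\|\theta-\theta'\|_1.\tag{1}$$

**Pairwise Fairness.** For a score or predictor $g$ and two independent samples, let

$$\begin{aligned}\Delta_{\tilde a\hat a}(g)&=\mathbb E[\operatorname{sgn}(g(x_1)-g(x_2))\mid a_1=\tilde a,a_2=\hat a],\\ \Gamma_{\tilde a\hat a}(g)&=\mathbb P[g(x_1)>g(x_2)\mid a_1=\tilde a,a_2=\hat a,y_1>y_2].\end{aligned}$$

The violations defined by Kleindessner et al. (2022) are $\text{DP-viol}=\max|\Delta_{\tilde a\hat a}|$ and $\text{EO-viol}=\max|\Gamma_{\tilde a\hat a}-\Gamma_{\hat a\tilde a}|$, with maxima over pairs of groups. We call $g$ *fair* if the violation under discussion is zero.

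**The Price.** For either violation and $\varepsilon\ge0$, the *price of thresholding* is

$$\min\{\mathrm{MAE}(f_\theta):\text{viol}(f_\theta)\le\text{viol}(s)+\varepsilon\}-\min_\theta\mathrm{MAE}(f_\theta).$$

Let $W^{\rm DP}_m(k,\varepsilon)$ and $W^{\rm EO}_m(k,\varepsilon)$ be its suprema over all $(\mathbb P,s)$ with $m$ groups. For EO we require $\mathbb P[y_1>y_2\mid a_1=\tilde a,a_2=\hat a]\ge1/4$ for $\tilde a\ne\hat a$, so that we do not condition on rare events. A smaller constant would change only the constants in our bounds.

One of the constant predictors $1$ and $k$ has MAE at most $(k-1)/2$. This is the trivial upper bound on the price.

## 3 FROM FAIR SCORES TO FAIR THRESHOLDS

Sections 3.1–3.4 concern pairwise DP with groups $0$ and $1$, and we write $\Delta=\Delta_{10}$. All proofs are in Appendix A.

### 3.1 A Universal Path of Thresholds

Let $F_{\tilde a}(v)=\mathbb P[s\le v\mid a=\tilde a]$, and let

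$$T_\theta(h)=\sum_{i=1}^k(\theta_i-\theta_{i-1})\frac{h(\theta_{i-1})+h(\theta_i)}2$$

be the trapezoidal sum. We start from a form of the classical link between rank statistics and areas (Bamber, 1975).

**Lemma 1 (Reduction to the trapezoidal rule).** *With $h=F_0-F_1$, we have $\Delta(s)=2\int_0^1h$ and $\Delta(f_\theta)=2T_\theta(h)$.*

We therefore need nodes at which the trapezoidal rule is exact for $h$. It suffices to search a one-parameter family that does not depend on $h$.

**Theorem 1 (Universal path).** *For every $k\ge2$ there are a continuous path of thresholds $(\theta(\varphi))_{\varphi\in[0,1]}$ and a number $\lambda_k\in(0,1)$, with $1-\lambda_k\le2/(k-1)^2$, such that for all $(\mathbb P,s)$ with two groups*

$$\int_0^1\Delta(f_{\theta(\varphi)})\,d\varphi=\lambda_k\,\Delta(s).$$

*For $\varphi\in(0,1)$, every label is predicted with positive probability at most $3/(k-1)$. Some $\varphi\in(0,1)$ satisfies $\text{DP-viol}(f_{\theta(\varphi)})=\lambda_k\cdot\text{DP-viol}(s)$.*

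For $k=3$, the path is the arc of the circle $(1-\theta_1)^2+\theta_2^2=5/4$ from $(0,\frac12)$ to $(\frac12,1)$. Hence every fair score can be cut fairly into three grades, none of which holds more than 59% of the population.

### 3.2 The Price for Two Groups

**Theorem 2 (Price for two groups).** *For all $k\ge2$ and $\varepsilon\ge0$,*

$$W_2^{\rm DP}(k,\varepsilon)\le\min\{2.5\sqrt k,\ 4/\sqrt\varepsilon+2\}.$$

*If $\varepsilon\le10^{-3}$, then $W_2^{\rm DP}(k,\varepsilon)\ge10^{-3}\min\{\sqrt k,1/\sqrt\varepsilon\}$. The lower bound holds with a fair score that can be thresholded with zero error.*

The rate $\sqrt k$ balances two costs. Sending $n$ thresholds to the universal path with $n$ nodes costs at most $n$. Moving all other thresholds to the nearest node costs $O(k/n)$.

### 3.3 Balanced Predictions

The lower bound in Theorem 2 uses optimal thresholds that all coincide, whereas grades are often of comparable size. For $\rho\ge1$, call $\theta^*$ *$\rho$-balanced* if $f_{\theta^*}$ predicts each label with probability in $[1/(\rho k),\rho/k]$.

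**Theorem 3 (Constant price under balance).** *For every $\rho\ge1$ there is $C_\rho$ with the following property. For all $k$, all $(\mathbb P,s)$ with two groups and all $\rho$-balanced $\theta^*$, there are thresholds $\theta$ with*

$$\text{DP-viol}(f_\theta)\le\text{DP-viol}(s)\qquad\text{and}\qquad\mathbb E|f_\theta-f_{\theta^*}|\le C_\rho.$$

*For every $k\ge3$, a distance of at least $1/20$ can be necessary, even if $\rho=1$ and $s$ is fair.*

Thus, for a fair score, exact fairness changes the average person's label by a bounded number of steps, however fine the scale.

### 3.4 Finite Datasets

Given $n$ datapoints with distinct scores, spread the $j$-th lowest one uniformly over $((j-1)/n,j/n]$. Our theorems apply to the resulting distribution, but their thresholds may split datapoints. This is cheap to repair.

**Lemma 2 (Rounding).** *Let $n_{\min}$ be the size of the smaller group. For every $\theta$ there is $\theta'$ that splits no datapoint and satisfies $\|\theta'-\theta\|_\infty\le1/n$ and $|\Delta(f_{\theta'})-\Delta(f_\theta)|\le2/n_{\min}$.*

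### 3.5 Are Two Groups and DP Needed?

Both are needed, already for the existence of useful fair thresholds.

**Proposition 1 (Three groups).** *For every $k\ge2$ and $\eta\in(0,\frac12)$ there is a distribution with three groups and a DP-fair score such that no DP-fair $f_\theta$ has a threshold in $[\eta,1-\eta]$.*

**Proposition 2 (Pairwise EO).** *For every $k\ge4$ there is a distribution with two groups and an EO-fair score such that every EO-fair $f_\theta$ is almost surely constant. Moreover, $s$ is independent of $a$, and so is $y$.*

In both examples, every fair $f_\theta$ has distance at least $\lfloor k^2/4\rfloor/k-k\eta$ from the predictor with $\theta_i^*=i/k$, where $\eta=0$ for EO. This completes the last column of Table 1.

**Theorem 4 (Price in all other cases).** *Let $W=W_m^{\rm DP}$ with $m\ge3$, or $W=W_m^{\rm EO}$ with $m\ge2$. Then*

$$W(k,\varepsilon)\le\min\{(k-1)/2,\ 4m/\varepsilon\}.$$

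*There is an absolute constant $c>0$ such that $W(k,\varepsilon)\ge c\min\{k,1/\varepsilon\}$ for $k\ge100$ and $\varepsilon\le c$. Furthermore, $W_m^{\rm DP}(k,0)=(k-1)/2$ for all $m\ge3$ and $k\ge2$. All lower bounds hold with fair scores.*

So with three groups and exact fairness, a fair score gives no worst-case improvement over the trivial bound.

### 3.6 Limitations of our Results

- We have not optimized constants. The rates describe growth in $k$ and $1/\varepsilon$ and say little about five or ten labels. Theorem 1, both propositions and the value $(k-1)/2$ are informative for small $k$ as well.
- The results are worst-case statements about a fixed score. We report no experiments, and we do not bound what joint training of score and thresholds can achieve.

## 4 RELATED WORK

**Thresholding Fair Scores.** Pairwise fairness notions originate in ranking (Beutel et al., 2019; Kallus and Zhou, 2019; Narasimhan et al., 2020). Kleindessner et al. (2022) prove that arbitrary thresholds satisfy $\text{DP-viol}(f_\theta)\le\frac12+\frac12\text{DP-viol}(s)$. They also give a dynamic program for the best thresholds, but no bound on the accuracy those thresholds lose.

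The closest existence result is due to Vogel et al. (2021). They show that an AUC-fair score has some single threshold giving a fair classifier, at an uncontrolled location. This is in essence the case $k=2$ of Theorem 1. Canetti et al. (2019) show that thresholding calibrated scores cannot in general equalize predictive values. For standard DP our question does not arise, since independence from $a$ survives any thresholding.

**Related Techniques.** Averaging inscribed polygons over a one-parameter family is the idea behind the theorem of Sas (1939) on closed convex curves. Our curves have fixed endpoints, and we replace his trigonometric parametrization by an eigenfunction. Randomly shifted grids are standard in numerical integration (Cranley and Patterson, 1976). Our three-group examples use small, fast loops that carry area, a familiar device from rough path theory (Friz and Hairer, 2014).

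## 5 DISCUSSION & FUTURE WORK

For pairwise DP and two groups, a fair score always has useful fair thresholds, which gives the two-step strategy a worst-case justification. For more groups or for pairwise EO, one has to accept a tolerance or ask more of the score.

Two questions remain. One is the exact value of $W_2^{\rm DP}(k,0)$ for small $k$. The other is to find a condition on the score, convenient to impose in training, that restores Theorem 3 in the remaining settings.

# APPENDIX

## A PROOFS

### A.1 Proof of Lemma 1, and Notation

For Lipschitz $F,G$ define the alternating bilinear forms

$$[F,G]=\int_0^1(FG'-GF'),\qquad[F,G]_\theta=\sum_{i=1}^k\big(F(\theta_{i-1})G(\theta_i)-F(\theta_i)G(\theta_{i-1})\big).$$

The $F_{\tilde a}$ are Lipschitz because $\sum_{\tilde a}\mathbb P[a=\tilde a]F_{\tilde a}=\mathrm{id}$. Independence of the two samples gives $\Delta_{\tilde a\hat a}(s)=[F_{\hat a},F_{\tilde a}]$ and $\Delta_{\tilde a\hat a}(f_\theta)=[F_{\hat a},F_{\tilde a}]_\theta$. If $h(0)=h(1)=0$, then

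$$[h,\mathrm{id}]=2\int_0^1h,\qquad[h,\mathrm{id}]_\theta=\sum_{i=1}^{k-1}h(\theta_i)(\theta_{i+1}-\theta_{i-1})=2T_\theta(h).\tag{2}$$

For two groups, both forms satisfy $[F_0-F_1,\mathrm{id}]=[F_0,F_1]$. ∎

Conversely, every $h$ with $h(0)=h(1)=0$ and $|h'|\le2$ arises from two equally likely groups with $F_0=\mathrm{id}+h/2$ and $F_1=\mathrm{id}-h/2$.

**Errors.** For a partition $S$ of an interval $I$ into cells, let $\mathrm{err}_S(h)$ be the trapezoidal sum minus the integral. Write $\mathrm{err}_I$ for the partition with a single cell. If the cell lengths are $\delta_i$ and $v$ lies in the cell $[L,R]$, direct computation gives

$$\mathrm{err}_S(|\cdot-v|)=Q_S(v):=(v-L)(R-v),\qquad\mathrm{err}_S\big((\cdot)^2\big)=\tfrac16\sum_i\delta_i^3.\tag{3}$$

**Ratios.** A random partition $S$ of $I$ has *ratio* $\mu$ if $\mathbb E\,\mathrm{err}_S(h)=\mu\,\mathrm{err}_I(h)$ for all continuous $h$. Affine functions have no error, so it suffices to check $h$ that vanish at the endpoints. Ratios are unchanged by rescaling $I$, and they obey two rules:

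- *Composition.* Refining every cell of a partition of ratio $\mu$ by one of ratio $\mu'$ gives ratio $\mu\mu'$.
- *Dilution.* A ratio $\mu<1$ can be raised to any $\mu'\in[\mu,1]$. Use the one-cell partition instead with probability $(\mu'-\mu)/(1-\mu)\le\mu'$.

**Costs.** Fix $\theta^*$ and call $\theta_1^*,\dots,\theta_{k-1}^*$ the *targets*. A partition $S$ of $[0,1]$ has *cost at most $B$* if the targets can be moved onto its nodes, occupying every interior node, by a total distance of at most $B$. Sorting the moved targets does not increase their $\ell_1$-distance to the sorted vector $\theta^*$. We thus obtain $\theta$ with $T_\theta=T_S$ and $\|\theta-\theta^*\|_1\le B$.

The threshold vectors within distance $B$ of $\theta^*$ form a convex set. Lemma 1 and the intermediate value theorem therefore give, for $h=F_0-F_1$:

> **(★)** If $S$ and $S'$ have cost at most $B$ and $\mathrm{err}_S(h)\le e\le\mathrm{err}_{S'}(h)$, then some $\theta$ with $\|\theta-\theta^*\|_1\le B$ has $\Delta(f_\theta)=\Delta(s)+2e$.

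Note that $2\,\mathrm{err}_{[0,1]}(h)=-\Delta(s)$.

### A.2 Proof of Theorem 1

Let $n=k-1$. Extend functions on $[0,n]$ by zero, and set $K\psi(w)=\frac12\int_{w-1}^{w+1}\psi$ for $w\in[0,n]$. The operator $K$ is compact and self-adjoint on $L^2[0,n]$, and its largest eigenvalue $\lambda=\lambda_k$ is positive.

Replacing $\psi$ by $|\psi|$ does not decrease the Rayleigh quotient, so $\lambda$ has an eigenfunction $\psi\ge0$ with $\int\psi=1$. The equation $\psi=K\psi/\lambda$ shows that $\psi$ is continuous on $[0,n]$. It is also positive there, since a zero would propagate to the whole interval. Define

$$G(w)=\int_{-\infty}^w\psi,\qquad\theta_i(\varphi)=G(i-1+\varphi),\quad i=0,\dots,k.$$

Then $\theta_0=0$ and $\theta_k=1$, and all cells have positive length for $\varphi\in(0,1)$.

**The identity.** On $[0,n]$ we have $G(w+1)-G(w-1)=2\lambda\psi(w)$. For $h(0)=h(1)=0$, (2) gives

$$\int_0^1T_{\theta(\varphi)}(h)\,d\varphi=\int_0^nh(G(w))\,\lambda\psi(w)\,dw=\lambda\int_0^1h.$$

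With Lemma 1, this is the claimed identity, and the mean value theorem supplies $\varphi$. Let $S_n$ denote the random partition obtained from a uniform $\varphi$. It has $n$ interior nodes and ratio $\mu_n:=1-\lambda$.

**The eigenvalue.** The function $\sin(\pi w/n)$ is nonpositive on $[-1,0]\cup[n,n+1]$. Its restriction $\sigma$ to $[0,n]$ therefore satisfies $K\sigma\ge\frac{\sin(\pi/n)}{\pi/n}\sigma$, so $\lambda\ge1-\pi^2/(6n^2)$. On the other hand, (3) gives $\mu_n=\mathbb E\sum\delta_i^3$, a sum over $n+1$ cells. Hence

$$(n+1)^{-2}\le\mu_n\le\pi^2/(6n^2)\le2/n^2.\tag{4}$$

**Cell lengths.** The bound $3/n$ is trivial for $n\le3$. For $n\ge4$, let $j=\lfloor n^2/4\rfloor\ge15n^2/64$, and let $p_j$ be the density of a sum of $j$ independent uniform variables on $[-1,1]$. Ball (1986) proved that $\frac1\pi\int_{\mathbb R}|\sin\xi/\xi|^jd\xi\le\sqrt{2/j}$ for $j\ge2$. By Fourier inversion, $p_j\le(2j)^{-1/2}$. Thus

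$$\lambda^j\psi=K^j\psi\le p_j*\psi\le(2j)^{-1/2}<1.47/n.$$

Since $\lambda^j\ge1-j\mu_n\ge1-\pi^2/24>0.58$, we get $\psi\le3/n$. So every cell has length at most $3/n$. ∎

We record a lower bound for later use. The cell containing $v=G(w)$ has length at most $G(w+1)-G(w-1)\le2\psi(w)$, so $Q_{S_n}(v)\le\psi(w)^2$. Taking expectations and using (3) and (4),

$$\psi(w)\ge\frac{\sqrt{G(w)(1-G(w))}}{n+1},\qquad w\in[0,n].\tag{5}$$

For $k=3$ we have $2\lambda\theta_1'=\theta_2$ and $2\lambda\theta_2'=1-\theta_1$, so $(1-\theta_1)^2+\theta_2^2$ is constant. Comparing the endpoints $(0,G(1))$ and $(G(1),1)$ gives $G(1)=\frac12$, and hence the stated arc. Its longest cell has length $\sqrt{5/2}-1<0.59$.

### A.3 Proof of Theorem 2

**Upper bound in $k$.** Let $\theta^*$ minimize the MAE, and let $n=\lceil\sqrt{k-1}\rceil\le k-1$. By Theorem 1, some realization of $S_n$ has violation at most that of $s$. Move $n$ targets onto its interior nodes and every other target to the nearest node. This costs at most

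$$n+(k-1-n)\frac3{2n}\le2.5\sqrt k,$$

and (1) bounds the price.

**Upper bound in $\varepsilon$.** Let $J=\lceil2/\sqrt\varepsilon\rceil$. If $k-1\le2J$, use a constant predictor. Otherwise, write $k$ as a sum of integers in $[J+1,2J+1]$ and keep the targets whose indices are the partial sums.

These targets divide $[0,1]$ into intervals $I$, each with $n_I\in[J,2J]$ remaining targets. Move those onto a rescaled $S_{n_I}$. Every outcome costs at most $\sum_I2J|I|=2J$.

Let $v_I$ be the midpoint of $I$. Since $\int_0^1|h'|\le2$, we have $|\mathrm{err}_I(h)|=|\int_I(v-v_I)h'(v)\,dv|\le|I|$. By (4), the expected total error has absolute value at most $2/J^2\le\varepsilon/2$. Apply (★) with $e$ equal to this expectation. Finally, $2J\le4/\sqrt\varepsilon+2$.

**Lower bound.** Put $\tau=\min\{\sqrt k,1/\sqrt\varepsilon\}\ge1$, $B=\tau/1000$, $\xi=6B/k\le0.006/\tau$ and $\alpha=\frac83-8\xi^2$. Define $h$ by

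$$2h(\tfrac12+u)=\alpha|u|-|u-\xi|-|u+\xi|-u^2-\text{const},$$

with the constant chosen so that $h(0)=h(1)=0$. Then $|h'|\le2$, and (3) gives

$$2\,\mathrm{err}_S(h)=\alpha Q_S(\tfrac12)-Q_S(\tfrac12+\xi)-Q_S(\tfrac12-\xi)-\tfrac16\sum_i\delta_i^3.$$

For the one-cell partition this vanishes, so $s$ is fair. Let $y=1$ if $s\le\frac12$ and $y=k$ otherwise. Then $\mathrm{MAE}(f_\theta)=\sum_{i=1}^{k-1}|\theta_i-\frac12|$, whose minimum is zero.

Suppose $\mathrm{MAE}(f_\theta)\le B$, and let $S$ be the partition given by $\theta$. Some threshold lies within $B/(k-1)\le\xi/3$ of $\frac12$. By symmetry, we may assume that a cell containing $\frac12$ is $[\frac12-\ell,\frac12+r]$ with $\ell\le\xi/3$. Then $\alpha Q_S(\frac12)\le\xi r$ and $Q_S(\frac12+\xi)\ge\xi(r-\xi)$.

At most $4B$ thresholds lie in $[0,\frac14]$, so $\sum\delta_i^3\ge4^{-3}(4B+1)^{-2}$. Therefore

$$\Delta(f_\theta)\le\xi^2-\frac1{384(4B+1)^2}.$$

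From $(4B+1)^2\le32B^2+2\le3\tau^2$ we obtain

$$(\varepsilon+\xi^2)(4B+1)^2\le32\cdot10^{-6}+2\varepsilon+108\cdot10^{-6}<1/384.$$

Hence $\Delta(f_\theta)<-\varepsilon$, and the price is at least $B$. ∎

### A.4 Proof of Theorem 3

We start from a coarse partition and refine all its cells with one common ratio, using only nearby targets. The refinement is cheap in expectation, and we then derandomize it.

**Step 1: a corrected grid.** For an integer $M\ge2$, let

$$q(v)=M\big[(1-Mv)_++(1-M(1-v))_+\big],$$

which is a probability density on $[0,1]$. Define a random partition $U_M$ as follows. With probability $M/(M+1)$, its interior nodes form the grid $(j+\varphi)/M$, $0\le j<M$, with $\varphi$ uniform on $[0,1]$. Otherwise it has one interior node, drawn from $q$.

Let $h(0)=h(1)=0$. A grid node at $v$ has trapezoidal weight $\frac12(\min\{v,1/M\}+\min\{1-v,1/M\})$. So the expected trapezoidal sum is $\int h\,(1-q/(2M))$ in the first case and $\int hq/2$ in the second. The mixture gives $\frac M{M+1}\int h$, and hence $U_M$ has ratio $1/(M+1)$.

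**Step 2: the coarse partition.** Let $H=625\rho^2$. If $\sqrt k<2(H+4)$, a constant predictor is within distance $4(H+4)^2$. Otherwise put

$$n=\lceil\sqrt k\rceil,\qquad\beta=H/\sqrt k,\qquad\mu^*=16\rho/\sqrt k<1.$$

Let $h=F_0-F_1$. By Theorem 1, fix a realization $S$ of $S_n$ with $\mathrm{err}_S(h)=\mu_n\mathrm{err}_{[0,1]}(h)$. Its cells have length at most $3/\sqrt k$.

Call a cell *inner* if it lies in $[\beta,1-\beta]$. There are at most $n-1\le\sqrt k$ inner cells. The other cells form two disjoint *end zones*, each of length between $\beta$ and $(H+3)/\sqrt k$.

We will refine every cell with ratio $\mu^*$. By balance, the interior of an interval of length $\ell$ contains between $k\ell/\rho-1$ and $\rho k\ell+1$ targets. Targets on the boundaries of the intervals used below are already at nodes and stay there.

**Step 3: inner cells.** Let $I$ be an inner cell of length $\ell$. By (5) and $n+1\le2\sqrt k$, we have $\ell^2\ge\beta/(8k)$. Set

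$$J=\Big\lceil\frac1{\ell\sqrt k}\Big\rceil\le\frac4{\ell\sqrt k},\qquad M=\Big\lfloor\frac{k\ell}{8\rho J}\Big\rfloor.$$

Since $k\ell/(8\rho J)\ge k^{3/2}\ell^2/(32\rho)\ge H/(256\rho)\ge2$, we have $M\ge2$ and

$$8\rho J/k\le\ell/M\le16\rho J/k\le64\rho/(\ell k^{3/2}).\tag{6}$$

Partition $I$ by $U_M$ and refine each resulting cell by $S_J$. The ratio is at most $\frac{8\rho J}{k\ell}\cdot\frac2{J^2}\le\mu^*$. Dilute it to $\mu^*$.

Suppose the grid is used. Attach each of its two short end cells to the adjacent full cell. This divides $I$ into blocks of length between $\ell/M$ and $3\ell/M$, each with at most $3J+4$ nodes. By (6), each block has at least $8J-1\ge3J+4$ interior targets. So all nodes can be occupied with every target moving at most $3\ell/M$.

The other outcomes have total probability at most $1/M+\mu^*$. They have at most $2J+3$ nodes, which can be occupied with every target moving at most $\ell$.

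The cell $I$ has at most $2\rho k\ell$ targets. Using (6) and $k\ell^2\le9$, its expected cost is at most

$$2\rho k\ell\,(4\ell/M+\ell\mu^*)\le(512+288)\rho^2/\sqrt k.$$

All inner cells together have expected cost at most $800\rho^2$.

**Step 4: end zones.** By (5), $(\sqrt G)'\ge1/(6\sqrt k)$ wherever $0<G\le\frac12$. Hence $G^{-1}(\beta)\le6\sqrt{k\beta}=150\rho k^{1/4}$, and the left zone has at most $152\rho k^{1/4}$ cells. The same argument with $1-G$ applies to the right zone.

Refine each of these cells by $S_{\lceil k^{1/4}\rceil}$, whose ratio is at most $2/\sqrt k$, and dilute to $\mu^*$. A zone then has at most $456\rho\sqrt k+1$ nodes and at least $625\rho\sqrt k-1$ interior targets. So its own targets can occupy all its nodes.

**Step 5: derandomization.** Call the inner cells and the two zones *components*. In every outcome, a component of length $\ell$ costs at most $2\rho k\ell^2\le D:=2\rho(H+3)^2$. The total expected cost is at most $800\rho^2+2D$. The total expected error is $e=\mu^*\mu_n\mathrm{err}_{[0,1]}(h)$.

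Let $V_I\subset\mathbb R^2$ be the bounded set of possible pairs (error, cost) of component $I$. Its expected pair lies in $\operatorname{conv}V_I$. The Shapley–Folkman lemma (Starr, 1969) states that every point of $\sum_I\operatorname{conv}V_I\subset\mathbb R^2$ can be written as $\sum_Ip_I$, where $p_I\in\operatorname{conv}V_I$ for all $I$ and $p_I\in V_I$ for all but at most two $I$.

Apply this to the sum of the expected pairs. Replace each exceptional $p_I$ by a point of $V_I$ whose error is no larger. This gives a partition with error at most $e$ and cost at most $800\rho^2+4D$. Likewise, there is one with error at least $e$ and the same cost bound. By (★), some $\theta$ within this distance of $\theta^*$ has $\Delta(f_\theta)=(1-\mu^*\mu_n)\Delta(s)$. This proves the upper bound.

**Lower bound.** Let $\theta_i^*=i/k$ and $h(v)=(\cos2\pi kv-\cos2\pi v)/(2\pi k)$, which defines a fair score. Suppose the distances $d_i=|\theta_i-i/k|$ sum to at most $1/20$.

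The weight of an interior node $\theta_i$ is at most $1/k+(d_{i-1}+d_{i+1})/2$, and $1-\cos2\pi k\theta_i\le\min\{2\pi kd_i,2\}$. Thus $T_\theta(\cos2\pi k\,\cdot)\ge1-(2\pi+2)/20>0.58$. For $k\ge3$, the usual trapezoidal error bound gives $|T_\theta(\cos2\pi\,\cdot)|\le\frac{\pi^2}3(\frac1k+\frac1{20})^2<0.49$. Hence $T_\theta(h)>0$, and $f_\theta$ is not fair. ∎

### A.5 Proof of Lemma 2

Process the intervals $[(j-1)/n,j/n]$ one at a time. Let the thresholds strictly inside the current interval vary over it, keeping their order and fixing all other thresholds. They range over a simplex, and at its vertices they all lie at endpoints of the interval.

On this interval $F_0$ and $F_1$ are affine. Products of two varying thresholds cancel in $[F_0,F_1]_\theta$, so $\Delta(f_\theta)$ is affine on the simplex. It varies by at most $2/n_{\min}$, because only one datapoint is affected.

If the change in $\Delta$ accumulated so far is nonnegative, move to a vertex that does not increase $\Delta$. Otherwise move to one that does not decrease it. The accumulated change then always has absolute value at most $2/n_{\min}$. ∎

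### A.6 Proof of Proposition 1

**Three groups as a closed curve.** Let $Z=X+\mathrm iY$ satisfy $Z(0)=Z(1)=0$ and $|Z'|\le\frac12$. Define three equally likely groups by

$$F_0=\mathrm{id}-X-Y,\qquad F_1=\mathrm{id}+X,\qquad F_2=\mathrm{id}+Y.$$

Put $A(Z)=[X,Y]=\int\operatorname{Im}(\bar ZZ')$ and $A_\theta(Z)=[X,Y]_\theta=\sum_i\operatorname{Im}\big(\overline{Z(\theta_{i-1})}Z(\theta_i)\big)$.

The functions $F_0,F_1,F_2$ have the same span as $\mathrm{id},X,Y$. By (2), $s$ is fair if and only if $\int Z=0$ and $A(Z)=0$. Likewise, $f_\theta$ is fair if and only if $T_\theta(Z)=0$ and $A_\theta(Z)=0$. Moreover, $[F_0,F_1]_\theta+[F_1,F_2]_\theta+[F_2,F_0]_\theta=3[X,Y]_\theta$, so

$$\text{DP-viol}(f_\theta)\ge|A_\theta(Z)|.\tag{7}$$

We use the loops $\omega(v)=e^{2\pi\mathrm iv}-e^{4\pi\mathrm iv}$ and $\omega_N(v)=N^{-1/2}\omega(-Nv)$ for integers $N\ge1$. They vanish at $0$ and $1$ and have mean zero. Also $|\omega|\le2$ and $|\omega'|\le6\pi$. Orthogonality of the exponentials gives $A(\omega)=6\pi$, $A(\omega_N)=-6\pi$ and $A(\omega+\omega_N)=0$.

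**A curve with no useful fair thresholds.** Let $z$ be piecewise linear with the following values:

| $v$ | $0$ | $\eta/4$ | $\eta/2$ | $3\eta/4$ | $\eta$ | $1$ |
|---|---|---|---|---|---|---|
| $z(v)$ | $0$ | $1+\mathrm i$ | $-(3-3\eta/4)$ | $1-\mathrm i$ | $\eta/2$ | $0$ |

Then $\int z=0$. On $(0,1)$, the curve avoids $0$ and its argument is nondecreasing from $\pi/4$ to $2\pi$. In particular, $A(z)>0$.

Let $\mathcal C$ be the compact set of $\theta$ with a threshold in $[\eta,1-\eta]$. We claim that no $\theta\in\mathcal C$ has $T_\theta(z)=A_\theta(z)=0$. Suppose one does, and let $v_1<\dots<v_j$ be its distinct thresholds in $(0,1)$.

The sum $T_\theta(z)$ is a positive combination of the $z(v_i)$. If two consecutive arguments differed by more than $\pi$, all $z(v_i)$ would lie in an open half-plane with $0$ on its boundary, and $T_\theta(z)$ would be nonzero. So every term of $A_\theta(z)$ is nonnegative, and hence zero.

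All $z(v_i)$ therefore lie on one line through $0$. This is the real axis, because some $v_i$ lies in $[\eta,1)$. It follows that every $v_i$ lies in $\{\eta/2\}\cup[\eta,1)$. If $\eta/2$ is not among them, then $T_\theta(z)>0$. If it is, its weight is at least $\eta/2$, so $T_\theta(z)\le-2\cdot\frac\eta2+\frac\eta2<0$. This proves the claim.

**Making the score fair.** We have

$$A(z+\sigma\omega_N)=A(z)+2\sigma\int\operatorname{Im}(\bar\omega_Nz')-6\pi\sigma^2.$$

This has a real root $\sigma_N$, which stays bounded as $N\to\infty$. So $z_N=z+\sigma_N\omega_N$ converges uniformly to $z$, and $\int z_N=A(z_N)=0$.

The continuous function $|T_\theta(z)|+|A_\theta(z)|$ has a positive minimum on $\mathcal C$. Since $k$ is fixed, the same holds for $z_N$ when $N$ is large. Take $Z$ to be a positive multiple of such a $z_N$ with $|Z'|\le\frac12$. ∎

### A.7 Proof of Proposition 2

Let $a$ be uniform on $\{0,1\}$ and independent of $s$, and let $\chi=\operatorname{sgn}(s-\frac12)$. The label takes the values $1,2,k-1,k$ with conditional probabilities

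$$\tfrac14(1,\,1-\chi,\,1,\,1+\chi)\ \text{ if }a=1,\qquad\tfrac14(1-\chi,\,1,\,1+\chi,\,1)\ \text{ if }a=0.$$

In each group, $y$ is uniform on these four values. So $y_1>y_2$ has probability $3/8$ for every pair of groups.

Draw sample 1 from group $1$ and sample 2 from group $0$. For a function $g$ of the score, let $\sigma=\operatorname{sgn}(g(x_1)-g(x_2))$ and $\tau=\operatorname{sgn}(y_1-y_2)$. Then

$$\Gamma_{10}(g)-\Gamma_{01}(g)=\tfrac83\big(\mathbb P[\sigma=\tau=1]-\mathbb P[\sigma=\tau=-1]\big)=\tfrac43\,\mathbb E\big[\sigma|\tau|+|\sigma|\tau\big].$$

From the conditional probabilities,

$$\mathbb E[|\tau|\mid s_1,s_2]=\tfrac34,\qquad\mathbb E[\tau\mid s_1,s_2]=\tfrac14(\chi_1-\chi_2)+\tfrac18\chi_1\chi_2.$$

The scores $s_1,s_2$ are i.i.d., so the antisymmetric terms have mean zero. As $\mathbb E\chi_1\chi_2=0$, the gap equals

$$\tfrac16\mathbb E[|\sigma|\chi_1\chi_2]=-\tfrac16\mathbb E[\mathbf 1\{\sigma=0\}\chi_1\chi_2].$$

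This vanishes for $g=s$. With $\Lambda(v)=\min\{v,1-v\}$, it gives

$$\text{EO-viol}(f_\theta)=\frac16\sum_{i=1}^k\big(\Lambda(\theta_i)-\Lambda(\theta_{i-1})\big)^2.\tag{8}$$

The sum is zero only if every threshold is $0$ or $1$. ∎

### A.8 Proof of Theorem 4

**Upper bound.** Let $\varepsilon>0$. For each group, choose fewer than $4/\varepsilon$ points that cut it into parts of probability at most $\varepsilon/4$. If there are more than $k-1$ points in total, a constant predictor has price less than $4m/\varepsilon$. Otherwise move one MAE-optimal threshold to each point, at cost at most $4m/\varepsilon$.

Two samples from given groups now receive the same label with probability at most $\varepsilon/4$. Given also $y_1>y_2$, in the EO case, this probability is at most $\varepsilon$. Each violation compares two probabilities, and passing from $s$ to $f_\theta$ lowers each by an amount in $[0,\varepsilon]$. Hence the violation grows by at most $\varepsilon$.

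For the lower bounds, it suffices to treat $m=3$ for DP and $m=2$ for EO, since a group can be split into identical copies.

**The exact value.** Use Proposition 1 with $y=1$ for $s\le\frac12$ and $y=k$ otherwise. The optimal MAE is zero, while every fair $f_\theta$ has MAE at least $(k-1)(\frac12-\eta)$. Let $\eta\to0$.

For the remaining claims, put $c=10^{-9}$ and $B=c\min\{k,1/\varepsilon\}$. We show that every $\theta$ whose MAE is within $B$ of the optimum has violation at least $10^{-8}/(B+1)$. This exceeds $\varepsilon$, because $\varepsilon(B+1)\le2c$.

**Lower bound for DP.** In the notation of A.6, let

$$N=\lceil60000(B+1)\rceil,\qquad Z=\frac{\omega+\omega_N}{24\pi\sqrt N}.$$

Then $|Z'|\le\frac12$, and the score is fair. Let $y=f_{\theta^*}$, where the targets take only the values $j/100$, $j\in[99]$, each at least $k/200$ times. Suppose $\mathrm{MAE}(f_\theta)=\|\theta-\theta^*\|_1\le B$.

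Each point $j/100$ has a threshold within $200B/k\le1/200$ of it. So all cell lengths satisfy $\delta_i\le1/50$.

The closed neighborhoods of radius $1/4000$ of these points have total length less than $1/20$, and at most $4000B$ thresholds lie outside them. A cell of positive length that is not contained in a neighborhood starts at $0$, at an outside threshold, or at the last threshold of a neighborhood. Therefore

$$\sum_i\min\{\delta_i,1/N\}\le\frac1{20}+\frac{4000B+100}N\le\frac18.$$

Expand $A_\theta(\omega+\omega_N)$ into four terms of the form

$$\langle p,q\rangle=\sum_i\operatorname{Im}\Big(\overline{p(\theta_{i-1})}\,\big(q(\theta_i)-q(\theta_{i-1})\big)\Big).$$

They satisfy the following bounds:

- Comparison with $A(\omega)$ gives $\langle\omega,\omega\rangle\ge6\pi-18\pi^2\max_i\delta_i\ge4.5\pi$.
- We have $|\langle\omega_N,\omega\rangle|\le12\pi/\sqrt N$. Summation by parts gives the same bound for $\langle\omega,\omega_N\rangle$. Together they contribute at most $1.5\pi$ in absolute value.
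- We have $|\langle\omega_N,\omega_N\rangle|\le\sum_i\min\{12\pi\delta_i,8/N\}\le1.5\pi$.

By (7),

$$\text{DP-viol}(f_\theta)\ge\frac{1.5\pi}{576\pi^2N}\ge\frac{10^{-8}}{B+1}.$$

**Lower bound for EO.** Use the distribution from A.7. We have $\mathrm{MAE}(f_\theta)=\sum_{i=1}^{k-1}E_i(\theta_i)$, where

$$E_i(v)=\mathbb P[y>i,s\le v]+\mathbb P[y\le i,s>v].$$

For $2\le i\le k-2$, direct computation gives $E_i(v)=\frac14+\frac12|v-\frac12|$. Also $E_1(v)=E_{k-1}(1-v)=\frac14+\frac v2-\frac14\Lambda(v)$, which is smallest at $v=0$. Hence $(0,\frac12,\dots,\frac12,1)$ is optimal, and the excess MAE of $\theta$ is at least $\frac12\sum_{i=2}^{k-2}|\theta_i-\frac12|$.

Suppose the excess is at most $B$. Since $B\le(k-3)/8$, some $i\in[2,k-2]$ has $|\theta_i-\frac12|\le\frac14$. The first such index satisfies $i\le8B+2$ and $\Lambda(\theta_i)\ge\frac14$. Applying the Cauchy–Schwarz inequality to the first $i$ terms of (8) gives

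$$\text{EO-viol}(f_\theta)\ge\frac1{96(8B+2)}\ge\frac{10^{-8}}{B+1}.\qquad∎$$
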